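# A Short Proof of the Adaptive Capability of Recurrent Neural Networks with Fixed Weights

Claude

*Autonomous unpublished manuscript*

A theorem of Lo (2009) asserts that a recurrent neural network with fixed weights can eventually predict a dynamical system almost as well as a predictor that knows the environment, provided the environment is observable or constant. This letter gives a short, self-contained proof. The difficult case, a constant environment that need not be observable, follows from one application of Bessel's inequality to the innovations of the output. No parameter is estimated, and no ergodic or martingale convergence theorem is used. The original proof of this case relies on an unstated approximation condition. We show that the result is false without such a condition and prove it under one that is necessary and sufficient.

## 1 Introduction

A recurrent neural network can adapt to an uncertain environment through its state while its weights stay fixed. Building on his neural filtering theorem (Lo, 1994), Lo (2009) made this precise for series-parallel identification, that is, one-step prediction from measured inputs and past outputs. He called an environmental process *adaptation-fit* if knowing it eventually makes little difference to the optimal prediction. His main result has three parts. A fixed-weight network can accommodate an adaptation-fit process (his theorem 2), an observable process is adaptation-fit (his theorem 3), and a constant process is adaptation-fit even if it is not observable (his theorem 5).

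The difficulty lies in the third part. Lo approximates the plant by a perceptron whose output weights depend on the environment, and he estimates those weights by least squares over a moving window. The error analysis assumes that the approximation residuals are white and independent of the prediction errors. It also needs a law of large numbers for the Gram matrix and the invertibility of its limit.

Related questions have been treated by other methods. Sternby (1977) and Rootzén and Sternby (1984) used martingale theory to study Bayesian least squares for linear systems. Al-Najjar and Shmaya (2014) compared Bayesian and informed predictions of stationary processes by martingale convergence and an ergodic theorem. Mutual information gives bounds for conditionally independent data (Xu & Raginsky, 2020) and for time-averaged logarithmic loss on dependent data (Jeon, Lee, Lei, & Van Roy, 2024). Vovk (2005) showed how to match every continuous prediction rule in time-averaged squared loss. Adaptation fitness, however, requires a small error at every large time, for a plant that may be nonstationary. We know of no earlier proof of Lo's theorem other than his own.

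The idea of this letter is to construct no estimator at all. The advantage of knowing the environment is controlled by correlations between the innovations and functions of the environment. The innovations are orthogonal, a classical fact in filtering (Kailath, 1968), and they stay orthogonal when multiplied by bounded functions of the past. By Bessel's inequality, their correlations with any fixed random variable tend to zero. This observation replaces the whole regression analysis and the assumptions it needs.

One correction to the statement is unavoidable. Read literally, for an arbitrary measurable plant, Lo's theorem 5 is false (see example 1). Its proof begins by taking a single approximant to be accurate at all times, which the stated hypotheses do not guarantee. We prove an inequality that holds for every plant and derive from it a necessary and sufficient condition for Lo's conclusion. The condition holds whenever his approximant exists, and we verify it directly for continuous plants and for measurable stationary plants.

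Section 2 states the problem. Sections 3 and 4 prove the first two parts of Lo's result along his lines, so that none of his theorems has to be quoted. The new argument is in section 5.

## 2 Formulation of the Identification Problem

The plant is

$$
y(t)=f(x_t,\theta_t,\xi_t),\qquad x_t:=\bigl(y(t-1),\dots,y(t-p),u(t),\dots,u(t-q)\bigr), \tag{2.1}
$$

where $f$ is a Borel function, $u$ is the known input, $\xi$ is the noise, and the environmental process $\theta_t$ takes values in a compact subset $\Theta$ of a Euclidean space. As in Lo (2009), the vectors $u$, $y$, and $f$ are uniformly bounded, so $x_t$ stays in a compact set $X$. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm.

At time $t$, the identifier receives $v(t):=(y(t-1),u(t))$, with $v(1):=(0,u(1))$. Let $\mathcal F_t$ be the $\sigma$-field generated by $v(1),\dots,v(t)$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $\theta_1,\dots,\theta_t$. The optimal predictors without and with knowledge of the environment, and the gap between them, are

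$$
\hat y(t):=E[y(t)\mid\mathcal F_t],\qquad \hat y(t\mid\theta):=E[y(t)\mid\mathcal G_t],\qquad \Delta_t:=E\|\hat y(t\mid\theta)-\hat y(t)\|^2 .
$$

If the informed predictor is given only $\theta_1,\dots,\theta_{t-1}$, the error bounds below remain valid by Jensen's inequality.

For $t>t_0:=\max(p,q)$, the vector $x_t$ is $\mathcal F_t$-measurable. Suppose the noise is white, meaning that the $\xi_t$ are identically distributed and each is independent of $\mathcal G_t$. Then

$$
\hat y(t\mid\theta)=g(x_t,\theta_t),\qquad t>t_0, \tag{2.2}
$$

with $g(x,\vartheta)=E f(x,\vartheta,\xi_1)$. Lo's arguments start from this representation. We assume equation 2.2 for some bounded Borel function $g$ and use nothing else about the noise.

A *network* has one recurrent hidden layer and a linear output:

$$
s(t)=a\bigl(Ws(t-1)+Vv(t)+b\bigr),\qquad s(0)=0,\qquad \alpha(t)=Cs(t). \tag{2.3}
$$

The weights $W,V,b,C$ do not change with time. The activation $a$, applied componentwise, is any strictly increasing function from $\mathbb R$ onto $(-1,1)$, such as $\tanh$.

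## 3 Adaptation Fitness Implies Accommodation

We first reduce the existence of a good network to a statement about $\Delta_t$. The following definition is Lo's.

**Definition 1.** The process $\theta$ is *adaptation-fit to within* $\epsilon$ if there is an $N$ such that $\Delta_t<\epsilon$ for all $t>N$.

**Theorem 1.** *Suppose that $\Delta_t<\epsilon$ for all $t>N$. For every horizon $T>N$, there is a network such that*

$$
E\|\hat y(t\mid\theta)-\alpha(t)\|^2<\epsilon,\qquad N<t\le T .
$$

As in Lo (1994), some neurons store the past and the others compute a function of it. The density argument is that of Cybenko (1989) and Hornik (1991).

**Proof.** Choose $b_0$ with $a(b_0)>0$, and form a clock and a delay line:

$$
\kappa(t)=a(\kappa(t-1)+b_0),\qquad d_1(t)=a(v(t)),\qquad d_k(t)=a(d_{k-1}(t-1)),\quad 2\le k\le T .
$$

By induction, $0=\kappa(0)<\kappa(1)<\cdots$. For $k<t\le T$, the vector $d_k(t-1)$ is the $k$th iterate of $a$ applied to $v(t-k)$. Since $a$ has a continuous inverse,

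$$
z_t:=\bigl(v(t),\kappa(t-1),d_1(t-1),\dots,d_T(t-1)\bigr)
$$

determines $t$ and $v(1),\dots,v(t)$ measurably. Hence one bounded Borel function $\Phi$ satisfies $\hat y(t)=\Phi(z_t)$ for all $t\le T$.

Let $\rho$ be the sum of the distributions of $z_1,\dots,z_T$. The functions $a(w'z+r)$ span a dense subspace of $L^2(\rho)$. To see this, let $\varphi$ be orthogonal to all of them, and so also to the constants. Fix $w$, and let $\pi$ be the image of the signed measure $\varphi\,d\rho$ under $z\mapsto w'z$. Letting $\lambda\to\infty$ in $\int[1+a(\lambda(\tau-r))]\,d\pi(\tau)=0$ gives $\pi((r,\infty))=0$ for all but countably many $r$, so $\pi=0$. Thus $\int e^{iw'z}\varphi\,d\rho=0$ for every $w$, and $\varphi=0$.

Given $\delta>0$, we can therefore approximate the components of $\Phi$ to obtain a finite sum $\alpha(t)=\sum_j C_j\,a(w_j'z_t+r_j)$ with

$$
\sum_{t=1}^T E\|\hat y(t)-\alpha(t)\|^2<\delta .
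$$

Because $z_t$ consists of the current input and previous states, each $a(w_j'z_t+r_j)$ is one more neuron of the same hidden layer. Finally, $\alpha(t)$ is $\mathcal F_t$-measurable, so

$$
E\|\hat y(t\mid\theta)-\alpha(t)\|^2=\Delta_t+E\|\hat y(t)-\alpha(t)\|^2 . \tag{3.1}
$$

Take $\delta=\min_{N<t\le T}(\epsilon-\Delta_t)$. ∎

## 4 Adaptation Fitness of an Observable Environment

Both remaining cases follow from one inequality involving the *innovation* $\nu_t:=y(t)-\hat y(t)$. The innovation is uniformly bounded and satisfies $E[\nu_t\mid\mathcal F_t]=0$. Bounding excess squared loss by a correlation with the prediction error is a familiar device, used for example in defensive forecasting (Vovk, 2005).

**Lemma 1.** *For every square-integrable, $\mathcal G_t$-measurable vector $h$,*

$$
\Delta_t\le E\|\hat y(t\mid\theta)-h\|^2+2E[\nu_t'h]. \tag{4.1}
$$

**Proof.** Write $y(t)-h=\nu_t+(\hat y(t)-h)$. Since $E[\nu_t'\hat y(t)]=0$, expanding the square gives

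$$
E\|\nu_t\|^2\le E\|y(t)-h\|^2+2E[\nu_t'h].
$$

Subtract $E\|y(t)-\hat y(t\mid\theta)\|^2$ from both sides. This yields equation 4.1, because $y(t)-\hat y(t\mid\theta)$ is orthogonal to every square-integrable, $\mathcal G_t$-measurable vector. ∎

We state the hypotheses of the observable case in the form in which they enter Lo's argument.

**Definition 2.** The process $\theta$ is *observable to within* $\epsilon$ if, for all large $t$, some $\mathcal F_t$-measurable estimate of $\theta_t$ has mean square error less than $\epsilon$.

**Theorem 2.** *Suppose that $\theta$ is observable to within $\epsilon$ and that, for every $x\in X$, the function $g(x,\cdot)$ is Lipschitz with constant $M>0$ on the convex hull of $\Theta$. Then $\theta$ is adaptation-fit to within $M^2\epsilon$.*

The Lipschitz condition holds, in particular, under Lo's bound on $\partial g/\partial\theta$.

**Proof.** The best estimate, $\hat\theta_t:=E[\theta_t\mid\mathcal F_t]$, lies in the convex hull of $\Theta$. For $t>t_0$, the vector $h=g(x_t,\hat\theta_t)$ is $\mathcal F_t$-measurable, so $E[\nu_t'h]=0$. Lemma 1 gives $\Delta_t\le M^2E\|\theta_t-\hat\theta_t\|^2<M^2\epsilon$ for all large $t$. ∎

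## 5 Adaptation Fitness of a Constant Environment

Now let $\theta_t=\theta$ be one random variable. We can no longer replace it by an estimate, but lemma 1 allows $h$ to depend on the true $\theta$.

**Definition 3.** A sequence $h_t$, $t>t_0$, is *separated* if

$$
h_t=\sum_{j=1}^n c_j(\theta)\,\beta_j(t), \tag{5.1}
$$

where $n$ and the square-integrable scalars $c_j(\theta)$ do not depend on $t$, and the vectors $\beta_j(t)$ are $\mathcal F_t$-measurable and uniformly bounded.

The idea of separating the environment from the data in this way is taken from Lo (2009), where the $\beta_j(t)$ are the activations of a perceptron. The main theorem of this section needs no condition on the plant beyond bounded outputs.

**Theorem 3.** *If $\theta$ is constant in time, then every separated sequence satisfies*

$$
\limsup_{t\to\infty}\Delta_t\le\limsup_{t\to\infty}E\|\hat y(t\mid\theta)-h_t\|^2 . \tag{5.2}
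$$

*Consequently, $\theta$ is adaptation-fit to within every $\epsilon>0$ if and only if the right side can be made arbitrarily small.*

**Proof.** Fix $j$ and put $m_t:=\nu_t'\beta_j(t)$. We have $E[m_t\mid\mathcal F_t]=0$, and $m_k$ is $\mathcal F_t$-measurable for $k<t$. The $m_t$ are therefore orthogonal, and $K:=\sup_tE[m_t^2]$ is finite. Bessel's inequality gives

$$
\sum_{t>t_0}\bigl(E[c_j(\theta)\,m_t]\bigr)^2\le K\,E[c_j(\theta)^2]<\infty ,
$$

so $E[c_j(\theta)m_t]\to0$. Summing over $j$, we get $E[\nu_t'h_t]\to0$, and equation 5.2 follows from lemma 1. For the "only if" assertion, note that $h_t=\hat y(t)$ is itself separated. ∎

It remains to exhibit separated approximations. The first case below is the premise of Lo's proof. In the other two, step functions suffice.

**Corollary 1.** *A constant $\theta$ is adaptation-fit to within every $\epsilon>0$ under any one of the following conditions.*

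1. *For each $\delta>0$, there is a perceptron $\hat g(x,\vartheta)$ with one hidden layer, bounded activation, fixed hidden weights, and output weights continuous in $\vartheta$, such that $E\|g(x_t,\theta)-\hat g(x_t,\theta)\|^2<\delta$ for all large $t$.*
2. *The function $g(x,\vartheta)$ is continuous in $\vartheta$, uniformly over $x\in X$.*
3. *There is a finite measure $\mu$ on $X\times\Theta$ such that $\limsup_t P((x_t,\theta)\in A)\le\mu(A)$ for every Borel set $A$.*

**Proof.** In case 1, the sequence $\hat g(x_t,\theta)$ is separated.

In case 2, compactness gives a finite Borel partition $A_1,\dots,A_n$ of $\Theta$ and points $\vartheta_j$ such that $\|g(x,\vartheta)-g(x,\vartheta_j)\|^2<\delta$ on $X\times A_j$. Take $h_t=\sum_j 1_{A_j}(\theta)\,g(x_t,\vartheta_j)$.

In case 3, indicators of measurable rectangles span a dense subspace of $L^2(\mu)$. Choose a finite combination $H$ of them, with vector coefficients, such that $\psi:=\|g-H\|^2$ satisfies $\int\psi\,d\mu<\delta$. The sequence $h_t=H(x_t,\theta)$ is separated. The hypothesis extends from indicators to nonnegative simple functions and then, by uniform approximation, to the bounded function $\psi$. Hence $\limsup_tE\psi(x_t,\theta)<\delta$.

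In each case, the right side of equation 5.2 is at most $\delta$, which is arbitrary. ∎

Condition 2 holds whenever $f$ is continuous on $X\times\Theta$ for each value of the noise, since $g$ is then continuous on that compact set by dominated convergence. This covers deterministic plants and arbitrary bounded inputs. Condition 3 requires no continuity. It holds whenever the distribution of $(x_t,\theta)$ does not depend on $t$, converges setwise, or is dominated by a fixed finite measure.

Combining these results gives the theorem announced in Lo (2009).

**Corollary 2.** *Suppose that either $\theta$ is observable to within every positive error and $g$ is Lipschitz as in theorem 2, or $\theta$ is constant and satisfies the criterion of theorem 3, as it does under each condition of corollary 1. Then for every $\epsilon>0$, there is an $N$ such that, for every $T>N$, some fixed-weight network with one hidden layer satisfies*

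$$
E\|\hat y(t\mid\theta)-\alpha(t)\|^2<\epsilon,\qquad N<t\le T .
$$

**Proof.** Theorem 2 or theorem 3 gives $\Delta_t\to0$. Apply theorem 1. ∎

The following example shows that constancy alone is not enough. It realizes, as a plant, the unlearnable representation of coin tossing in Jackson, Kalai, and Smorodinsky (1999, example 5).

**Example 1.** Let $\theta$ be uniform on $[0,1]$, and let the $\xi_t$ be independent fair signs, independent of $\theta$. Write $\{x\}$ for the fractional part of $x$. Consider the plant with no input, $p=1$, $y(0)=1/2$, and

$$
f(x,\vartheta,\xi)=(-1)^{\lfloor\vartheta/\{x\}\rfloor}+\xi+\{x\}/2 ,
$$

where $f:=0$ for integer $x$. By induction, $\{y(t)\}=2^{-t-1}$ and

$$
y(t)=r_t+\xi_t+2^{-t-1},\qquad r_t:=(-1)^{\lfloor2^t\theta\rfloor}.
$$

The $r_t$ encode the binary digits of $\theta$ and are independent fair signs. The outputs are therefore independent, so $\hat y(t)=2^{-t-1}$, whereas $\hat y(t\mid\theta)=r_t+2^{-t-1}$.

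The plant is bounded, the noise is white, and $y(t)-\hat y(t\mid\theta)=\xi_t$ has mean 0 and variance 1. All the stated hypotheses of Lo's theorem 5 thus hold. Nevertheless, $\Delta_t=1$ for every $t$, and by equation 3.1 every network has error at least 1.

**Remark.** Lo's approximation theorem (his theorem 4) concerns one measure on $X\times\Theta$, but his proof applies its conclusion to the distributions of $(x_t,\theta)$ for all $t$ at once. That step amounts to condition 1 of corollary 1, and it fails in example 1. Once it is granted, theorem 3 finishes the proof. The assumptions on the residuals, the Gram matrix, and the covariance of the prediction error can all be dropped.

## 6 Conclusion

A fixed random variable cannot stay correlated with a bounded orthogonal sequence. Applied to the innovations of a plant, this fact shows that knowing a constant environment eventually gives no advantage in prediction, whenever the informed predictor has separated approximations. It does not matter whether the environment can be recovered from the outputs. Together with a delay-line construction and a Lipschitz estimate, this proves Lo's theorem, with the approximation condition that the constant case requires made explicit.

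## References

Al-Najjar, N. I., & Shmaya, E. (2014). *Learning the ergodic decomposition*. arXiv:1406.6670.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems, 2*, 303–314.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks, 4*, 251–257.

Jackson, M. O., Kalai, E., & Smorodinsky, R. (1999). Bayesian representation of stochastic processes under learning: de Finetti revisited. *Econometrica, 67*, 875–893.

Jeon, H. J., Lee, J. D., Lei, Q., & Van Roy, B. (2024). *An information-theoretic analysis of in-context learning*. arXiv:2401.15530.

Kailath, T. (1968). An innovations approach to least-squares estimation, part I: Linear filtering in additive white noise. *IEEE Transactions on Automatic Control, 13*, 646–655.

Lo, J. T.-H. (1994). Synthetic approach to optimal filtering. *IEEE Transactions on Neural Networks, 5*, 803–811.

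Lo, J. T.-H. (2009). Adaptive capability of recurrent neural networks with fixed weights for series-parallel system identification. *Neural Computation, 21*, 3214–3227.

Rootzén, H., & Sternby, J. (1984). *Consistency in least squares estimation: A Bayesian approach* (Preprint No. 1). Institute of Mathematical Statistics, University of Copenhagen.

Sternby, J. (1977). On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control, 22*, 346–352.

Vovk, V. (2005). *On-line regression competitive with reproducing kernel Hilbert spaces*. arXiv:cs/0511058.

Xu, A., & Raginsky, M. (2020). *Minimum excess risk in Bayesian learning*. arXiv:2012.14868.
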